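# Routing Bursty Connections from a Single Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Rabani and Tardos showed that independent bursty connections can be assigned to identical parallel links so that the expected maximum load is within a constant factor of optimal. They asked how far their results extend to general networks. We study this question for connections that leave a common source in an arbitrary directed network with $m$ links. The rates are independent, with arbitrary explicitly given discrete distributions, and each connection receives one path before any rate is observed.

For identical links we prove an approximate max-flow min-cut theorem. Every cut defines a load balancing problem on parallel links, and the worst of these problems determines the optimal expected congestion of the network up to a constant factor. The proof gives a polynomial-time $O(1)$-approximation, where the best previous bound was $O(\log m/\log\log m)$. It also approximates, within a constant factor, the least common capacity for which the probability of an overflow anywhere is at most a given $p\le 1/2$.

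For links of arbitrary capacities we approximate the expected congestion within a factor $(\log m)^{1/2+o(1)}$. Here a constant factor is impossible unless P = NP, even with two capacities and on-off connections of equal peak rate. With deterministic rates a constant factor is known, so this hardness is caused by burstiness.

## 1 Introduction

**Motivation and previous work.** The *effective bandwidth* of a connection [12] is a number that stands in for its random transmission rate. Its purpose is to turn the routing of bursty traffic into a network flow problem. Kleinberg, Rabani and Tardos [15] gave the first approximation guarantees for this approach. Their main theorem concerns two nodes joined by identical parallel links, where they minimize the expected maximum load within a constant factor.

The last section of [15] turns to general networks. It treats admission control when every peak rate is a logarithmic factor below every capacity. In that regime the effective bandwidth is essentially the mean, and burstiness plays little role.

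The parallel-link theorem has since been sharpened for special distributions [8], and extended to unrelated machines [9] and to other norms [13, 20]. Less is known when a connection occupies several links. Gupta, Kumar, Nagarajan and Shen [10] give $O(\log\log m)$-approximations for selecting tasks whose resource sets are fixed and structured, such as paths in a tree. Eberle, Gupta, Megow, Moseley and Zhou [7] give an $O(\log m/\log\log m)$-approximation for routing between arbitrary pairs, even against an adaptive optimum.

For arbitrary pairs in directed graphs, this last ratio is already best possible for deterministic rates, under a quasi-polynomial hardness assumption [3]. It therefore does not reveal what burstiness costs. The natural place to measure that cost is the single-source problem [14], which contains load balancing and has constant-factor approximations for deterministic rates [5, 23]; see [16] for recent work. To our knowledge, no bound better than that of [7] was known for its stochastic version, even with identical links.

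**Problems studied in this paper.** We are given a directed graph $G=(V,E)$ with $m$ links, possibly parallel, capacities $c_e>0$, and a source $s$. Connection $j\in\{1,\dots,n\}$ has a terminal $t_j\ne s$, reachable from $s$, and a rate $X_j\ge0$. The rates are independent. Each is given by a finite list of rational values and probabilities.

A *routing* $P$ fixes an $s$–$t_j$ path $P_j$ for each connection, without seeing the rates. Its *congestion* is the random variable
$$\operatorname{cong}(P)=\max_{e}\frac1{c_e}\sum_{j:\,e\in P_j}X_j .$$
We write $\mathrm{OPT}=\min_P \mathrm E[\operatorname{cong}(P)]$. The links are *identical* if every $c_e=1$.

### 1.1 Our Results

**Identical links.** For $U\subseteq V\setminus\{s\}$, let $k(U)$ be the number of links entering $U$, and let $J(U)$ be the set of connections with terminals in $U$. Let $\mathrm{LB}(U)$ be the least expected maximum load over all assignments of $J(U)$ to $k(U)$ bins, taken to be $0$ if $J(U)$ is empty. This is the load balancing problem of [15]. Put
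$$\mathrm{CUT}=\max_U \mathrm{LB}(U).$$
Every connection of $J(U)$ uses a link entering $U$, so $\mathrm{CUT}\le\mathrm{OPT}$. Our main theorem is an approximate converse.

**Theorem 1.1** *With identical links, a polynomial-time algorithm finds a routing $P$ with $\mathrm E[\operatorname{cong}(P)]\le130\cdot\mathrm{CUT}$. In particular, $\mathrm{CUT}\le\mathrm{OPT}\le130\cdot\mathrm{CUT}$.*

The same method handles a bound on the overflow probability, without relaxing that probability.

**Theorem 1.2** *Suppose the links are identical and $0\le p\le\frac12$. Let $\lambda^*$ be the least $\lambda$ such that some routing has $\Pr[\operatorname{cong}>\lambda]\le p$. A polynomial-time algorithm finds a routing with $\Pr[\operatorname{cong}>75\lambda^*]\le p$.*

There are two difficulties. First, the right effective bandwidth for $k$ parallel links depends on $k$, and one connection crosses cuts of many sizes. We use nested minimum cuts to give each connection a single number that works throughout the network. Second, link loads are correlated, and controlling the load distribution of every link is not enough (Proposition 2.1). We control the correlations by routing the connections in bundles.

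**Arbitrary capacities.** With unequal capacities we can still improve substantially on the bound for arbitrary pairs, but we cannot reach a constant.

**Theorem 1.3** *For arbitrary capacities, a polynomial-time algorithm finds a routing whose expected congestion is at most $\sqrt{\log m}\cdot2^{O(\sqrt{\log\log m})}\cdot\mathrm{OPT}$.*

**Theorem 1.4** *It is NP-hard to approximate $\mathrm{OPT}$ within any constant factor. This holds for acyclic directed networks with two capacities $1$ and $C>1$, where $C$ is part of the input, and with rates taking values in $\{0,1\}$.*

### 1.2 Connections with Flows and Scheduling

We take from [15] the separate treatment of exceptionally large rates, and the plan of bounding the optimum from below by effective bandwidth. Letting the bandwidth parameter vary within an instance is an idea of [9], where it varies by machine. Our nested cuts resemble Megiddo's decomposition for lexicographically optimal flows [19], except that our demands change from one cut to the next.

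The bundling lemma begins with the cycle elimination developed for confluent and degree-constrained flows [2, 6]; see also [22]. Confluent flows cannot be used directly, since they may lose a logarithmic factor [2]. Section 4 uses filtering in the style of [17] and the rounding theorem of [5]. The scheduling instance in Section 5 is a variant of the layered construction of Chuzhoy and Naor [4]. The new step there is to use burstiness to keep connections from a common source on their intended paths.

## 2 Preliminary Results and Examples

A connection has *type* $(q,1)$ if its rate is $1$ with probability $q$ and $0$ otherwise. Our first example shows why links cannot be analyzed one at a time.

**Proposition 2.1** *There are networks with identical links, and two routings that give each link the same load distribution, whose expected congestions are $O(1)$ and $\Omega(\log m/\log\log m)$.*

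*Proof.* Take $k^3$ connections of type $(k^{-2},1)$ with a common terminal, where $k\ge2$. The network is a series of $\binom{k^3}{k}$ stages, each consisting of $k^2$ parallel links. Both routings put $k$ connections on every link.

The first routing uses the same partition at every stage. Then $\Pr[\operatorname{cong}\ge t]\le k^{2-t}$ for integers $t\ge1$, so the expected congestion is at most $3$.

The second routing places every $k$-set of connections on a common link at some stage. The number of active connections is binomial with integer mean $k$, so it is at least $k$ with probability at least $\frac12$. The expected congestion is therefore at least $k/2$, while $m\le k^{3k+2}$. ∎

We use the following fact repeatedly. It follows from $\prod_i(1-\pi_i)\le\exp(-\sum_i\pi_i)$.

**Fact 2.2** *If independent events have probabilities $\pi_i$ and their union has probability at most $\frac12$, then $\sum_i\pi_i\le\ln2$.*

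The next lemma rests on a standard stopping argument (compare [11]).

**Lemma 2.3** *Let $S$ be a sum of independent random variables with values in $[0,1]$. Let $\pi=\Pr[S>1]$ and $a>1$.*

*(a) If $\pi\le\frac12$, then $\mathrm E[S]\le3$.*

*(b) If $\pi a^2\le\frac12$, then $\mathrm E[a^S]\le2a$.*

*(c) In all cases, $\ln \mathrm E[a^S]\le(a-1)\mathrm E[S]$.*

*Proof.* Read the summands in order, and close a block whenever the sum since the last closing exceeds $1$. Each closed block has sum at most $2$. So if $N$ blocks close, then $S\le2N+1$.

After any closing, the unread summands are independent of the past, and their sum exceeds $1$ with probability at most $\pi$. Hence $\Pr[N\ge r]\le\pi^r$. This gives $\mathrm E[S]\le1+2\pi/(1-\pi)$ and $\mathrm E[a^S]\le a\sum_{r\ge0}(\pi a^2)^r$, proving (a) and (b). Part (c) follows from independence and the inequality $a^y\le1+(a-1)y$ on $[0,1]$. ∎

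Large values are handled as in [15].

**Lemma 2.4** *If $W_1,\dots,W_n\ge0$ are independent and $\mathrm E[\max_jW_j]\le\frac12$, then $\sum_j\mathrm E[W_j\mathbf 1_{W_j>1}]\le1$.*

*Proof.* The events "$W_j$ is the only variable exceeding $1$" are disjoint. By Markov's inequality, $\Pr[\max_{i\ne j}W_i\le1]\ge\frac12$. Thus $\mathrm E[\max_jW_j]\ge\frac12\sum_j\mathrm E[W_j\mathbf 1_{W_j>1}]$. ∎

**The effective bandwidth we use.** For an integer $\ell\ge1$ and a random variable $Y\in[0,1]$, let
$$\beta_\ell(Y)=\frac1\ell\log_2\mathrm E[2^{\ell Y}].$$
This is the standard effective bandwidth for overflow probability $2^{-\ell}$. It lies in $[0,1]$, is additive over independent variables, and is nondecreasing in $\ell$.

## 3 Networks with Identical Links

### 3.1 Routing in Bundles

We begin with a deterministic lemma.

**Lemma 3.1** *Let $d_j\in(0,1]$ be demands that can be met by a fractional flow from $s$ with at most one unit on each link. In polynomial time we can find a routing and a partition of the connections into bundles such that*

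*(i) each bundle has total demand less than $2$, and*

*(ii) each link is used by connections from at most three bundles.*

*Proof.* Delete the links entering $s$. Form a digraph $\Gamma$ whose nodes are the links and the connections. It has an arc $e\to e'$ when $e$ ends where $e'$ begins, and an arc $e\to j$ when $e$ ends at $t_j$. The links leaving $s$ are the *entry* nodes. Node $j$ has demand $d_j$, and link nodes have demand $0$.

The given flow yields a flow in $\Gamma$ from the entry nodes that meets all demands and has throughput at most $1$ at every node. Cancel directed cycles. Throughout the proof we keep only the arcs and nodes that carry positive flow.

*Step 1: simplifying the flow.* Call a node a *head* if it is an entry node or has at least two incoming arcs. Every other node has exactly one incoming arc. So the nodes are partitioned into out-trees, one for each head.

The throughput of a node equals the demand in its subtree plus the flow on arcs from that subtree into heads. In particular, no node has larger throughput than its head, and every tree has demand at most $1$.

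Form a bipartite multigraph $H$ with the trees on one side and the non-entry heads on the other. For each arc $u\to h$ into a head, join the tree containing $u$ to $h$.

Suppose $H$ has a cycle. Alternately add and subtract $\varepsilon$ on the corresponding arcs, and recompute the flow inside the trees by the formula above. The total flow leaving each tree is unchanged, and so is the total flow entering each head. Hence the flow stays feasible. Increase $\varepsilon$ until an arc vanishes, recompute the heads and trees, and repeat. The support shrinks each time, so after polynomially many steps $H$ is a forest.

*Step 2: forming the bundles.* Root each component of $H$ at a vertex representing a tree. Each non-entry head $h$ has degree at least two in $H$, so it has a child. Choose one, and call that tree the *predecessor* of the tree headed by $h$. Distinct trees have distinct predecessors.

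Since the flow is acyclic, the trees fall into disjoint sequences, each beginning with a tree headed by an entry node. Each sequence contains a directed path, its *spine*, that visits its heads in order.

Divide each sequence into consecutive blocks, closing a block as soon as its demand reaches $1$. Every block has demand less than $2$. Every block except the last in its sequence has demand at least $1$. The connections in a block form a bundle, which proves (i). The first head of a block is its *root*. Every node of a block can be reached from the root within the block.

*Step 3: reaching the roots.* We claim that there are paths from the entry nodes to all the roots, one per root, with each node on at most two paths. For a node set $Z$, say that a node is *cut off* if every path to it from an entry node meets $Z$. By the max-flow min-cut theorem and integrality, it suffices to show that at most $2|Z|$ roots are cut off.

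Define the *stretch* of a root $r$ to be the part of its spine after the previous root, up to and including $r$. For the first root of a spine, the stretch is $\{r\}$. Stretches are disjoint, so at most $|Z|$ of them meet $Z$.

Now suppose $r$ is cut off and its stretch misses $Z$. Then $r$ is not an entry node, so there is a preceding block. Every head of that block is cut off, since otherwise we could continue along the spine to $r$ while avoiding $Z$. A tree can be entered only through its head, so the whole preceding block is cut off.

That block has demand at least $1$, and different roots have different preceding blocks. All flow to cut-off nodes passes through $Z$, so their total demand is at most $|Z|$. Hence there are at most $|Z|$ roots of this second kind, and the claim follows.

Route each connection along the path to its root and then within its block. Each link lies in at most one block and on at most two root paths, which proves (ii). Shortening the resulting walks in $G$ to paths preserves (ii). ∎

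### 3.2 The Algorithm for Bounded Rates

In this subsection the rates are independent variables $Y_j\in[0,1]$, and we are given $p\in(0,\frac12]$. The *cut condition* is the following statement.

> For every $U\subseteq V\setminus\{s\}$, the connections $J(U)$ can be assigned to $k(U)$ bins so that, with probability at least $1-p$, every bin has load at most $1$.

**Theorem 3.2** *There is a polynomial-time algorithm that either fails or returns a routing whose maximum link load $M$ satisfies $\mathrm E[M]\le61$ and $\Pr[M>72]\le p$. If the cut condition holds, it does not fail.*

Let $\ell_0$ be the largest positive integer with $4^{\ell_0}\le1/(2p)$, or $1$ if there is none. In both cases $4^{\ell_0+1}>1/(2p)$, and so
$$2^{-5\ell_0}\le p. \tag{1}$$
Let $L=\max\{\ell_0,\lceil\log_2n\rceil\}$. For $\ell_0\le\ell\le L$, compute rationals $\tilde\beta_\ell(j)$ with
$$\beta_\ell(Y_j)<\tilde\beta_\ell(j)\le\beta_\ell(Y_j)+\frac1{2n}.$$
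By taking running maxima we make them nondecreasing in $\ell$. Write $\tilde\beta_\ell(U)=\sum_{j\in J(U)}\tilde\beta_\ell(j)$.

The algorithm has four steps. Steps 1 and 2 are minimum cut computations.

1. If $\tilde\beta_{\ell_0}(U)>5k(U)$ for some $U$, **fail**. Otherwise set $U_{\ell_0}=\emptyset$.
2. For $\ell=\ell_0+1,\dots,L$, let $U_\ell$ maximize $\tilde\beta_\ell(U)-5k(U)$ subject to $U_{\ell-1}\subseteq U\subseteq V\setminus\{s\}$. If $k(U_\ell)>2\cdot8^\ell$, **fail**.
3. Set $U_{L+1}=V\setminus\{s\}$. If $t_j\in U_{\ell+1}\setminus U_\ell$, give connection $j$ *level* $\ell$ and bandwidth $d_j=\tilde\beta_\ell(j)$.
4. Apply Lemma 3.1 to the demands $d_j/5$.

**Lower bounding the optimal solution.** We first show that a failure refutes the cut condition.

**Lemma 3.3** *If the cut condition holds, the algorithm does not fail.*

*Proof.* Fix $U$ with $J(U)\neq\emptyset$, so that $k(U)\ge1$. Take the assignment given by the cut condition. Let $S_i$ be the load of bin $i$, and let $\pi_i=\Pr[S_i>1]\le p$. The loads $S_i$ are independent.

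Call bin $i$ *good for $\ell$* if $\pi_i\le\frac124^{-\ell}$. By Lemma 2.3(b) with $a=2^\ell$, a good bin has $\beta_\ell(S_i)\le(\ell+1)/\ell\le2$. By Lemma 2.3(a) and (c), every bin has $\beta_\ell(S_i)\le3(2^\ell-1)/\ln2$. By Fact 2.2, at most $2\cdot4^\ell\ln2$ bins are not good. Therefore
$$\tilde\beta_\ell(U)\le2k(U)+6\cdot4^\ell(2^\ell-1)+\tfrac12\le2k(U)+6\cdot8^\ell. \tag{2}$$
This bound also holds when $J(U)$ is empty.

Consider Step 1. If $4^{\ell_0}\le1/(2p)$, then every bin is good for $\ell_0$. Otherwise $\ell_0=1$, and every bin has $\beta_1(S_i)\le3/\ln2<4.5$. In both cases $\tilde\beta_{\ell_0}(U)\le4.5k(U)+\frac12\le5k(U)$, so Step 1 succeeds.

For Step 2, let $\Phi_\ell=\tilde\beta_\ell(U_\ell)-5k(U_\ell)$. The set $U_{\ell-1}$ is a candidate for $U_\ell$, and the bandwidths are nondecreasing. So $\Phi_\ell\ge\Phi_{\ell-1}\ge\dots\ge\Phi_{\ell_0}=0$. Together with (2), this gives $3k(U_\ell)\le6\cdot8^\ell$, so Step 2 succeeds. ∎

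**Upper bounding the solution obtained.** Assume from now on that the algorithm has not failed. The next lemma shows that the bandwidths of all levels can be routed together, with no loss in the number of levels.

**Lemma 3.4** *For every $U\subseteq V\setminus\{s\}$, we have $\sum_{j\in J(U)}d_j\le5k(U)$.*

*Proof.* Fix a level $\ell$ and let $A=U\cap U_{\ell+1}$. The set $U_\ell$ maximizes $\tilde\beta_\ell-5k$ among its own supersets in $V\setminus\{s\}$; for $\ell=\ell_0$ this is the test in Step 1. Hence the level-$\ell$ connections of $J(U)$ have total bandwidth
$$\begin{aligned}\tilde\beta_\ell(A\cup U_\ell)-\tilde\beta_\ell(U_\ell)&\le5\big(k(A\cup U_\ell)-k(U_\ell)\big)\\&\le5\big(k(U\cap U_{\ell+1})-k(U\cap U_\ell)\big).\end{aligned}$$
The second inequality uses the submodularity of $k$ and the identity $A\cap U_\ell=U\cap U_\ell$. The sum over $\ell_0\le\ell\le L$ telescopes to $5k(U)$. ∎

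By the max-flow min-cut theorem, the demands $d_j/5\in(0,1]$ satisfy the hypothesis of Lemma 3.1. So Step 4 is valid.

*Proof of Theorem 3.2.* Define the level of a nonempty bundle to be the least level of its members. A bundle of level $\ell<L$ uses a link entering $U_{\ell+1}$. There are at most $2\cdot8^{\ell+1}$ such links, and each serves at most three bundles. So there are at most $48\cdot8^\ell$ bundles of level $\ell$. The same bound holds for $\ell=L$, because $n\le2^L$.

Let $B$ be a bundle of level $\ell$, and write $Y(B)=\sum_{j\in B}Y_j$. By monotonicity, $\beta_\ell(Y(B))\le\sum_{j\in B}d_j<10$. Markov's inequality gives $\Pr[Y(B)>10+x]\le2^{-\ell x}$. Thus for $y\ge0$,
$$\Pr\Big[\max_BY(B)>19+y\Big]\le\sum_{\ell\ge\ell_0}48\cdot8^\ell\,2^{-\ell(9+y)}\le\frac{48}{63}\,2^{-\ell_0y}.$$

In every outcome, $M\le3\max_BY(B)$. Integrating over $y$ gives $\mathrm E[M]\le3\big(19+\frac{48}{63\ln2}\big)<61$. Taking $y=5$ and using (1) gives $\Pr[M>72]\le p$. Lemma 3.3 completes the proof. ∎

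### 3.3 Extension to Arbitrary Distributions

*Proof of Theorem 1.1.* We may assume that some rate is not identically zero. For a guess $\lambda>0$, apply Theorem 3.2 with $p=\frac12$ and $Y_j=(X_j/\lambda)\mathbf 1_{X_j\le\lambda}$. Accept the guess if the algorithm does not fail and
$$\sum_j\mathrm E[X_j\mathbf 1_{X_j>\lambda}]\le\lambda .$$
An accepted guess gives expected congestion at most $62\lambda$.

Every $\lambda\ge2\,\mathrm{CUT}$ is accepted. Indeed, the cut condition holds by Markov's inequality. Also $\mathrm E[\max_jX_j]\le\mathrm{LB}(V\setminus\{s\})\le\lambda/2$, so Lemma 2.4 gives the displayed inequality.

Start from $\lambda=\max_j\mathrm E[X_j]$, which lies between $\mathrm{CUT}/n$ and $\mathrm{CUT}$. Multiply by $1.04$ until a guess is accepted. Then $\lambda\le2.08\,\mathrm{CUT}$, and $62\cdot2.08<130$. ∎

*Proof of Theorem 1.2.* If all rates vanish together with probability at least $1-p$, any routing will do. Otherwise $\lambda^*$ lies between the least positive value of any rate and the sum of the peak rates. Try guesses $\lambda$ upward from the first of these numbers, with ratio $1.04$.

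Let $p_0=\Pr[\max_jX_j>\lambda]$, and reject the guess if $p_0>p$. Otherwise let $Y_j$ have the law of $X_j/\lambda$ conditioned on $X_j\le\lambda$. Conditioning on $\max_jX_j\le\lambda$ leaves the scaled rates independent with these laws. Apply Theorem 3.2 with parameter
$$p'=\frac{p-p_0}{1-p_0}\le\frac12 .$$
If $p'=0$, use instead half the product of the smallest atom probabilities of the $Y_j$. An event of at most that probability has probability $0$.

If the algorithm does not fail, then $\Pr[\operatorname{cong}>72\lambda]\le p_0+(1-p_0)p'=p$.

Suppose $\lambda\ge\lambda^*$. Any rate above $\lambda$ forces congestion above $\lambda$. So $p_0\le p$, and the optimal routing has congestion above $\lambda$ with conditional probability at most $p'$. Assigning each connection of $J(U)$ to a link on which its optimal path enters $U$ verifies the cut condition. Hence the first successful guess is at most $1.04\lambda^*$, and $72\cdot1.04<75$. ∎

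## 4 Networks with Arbitrary Capacities

We now prove Theorem 1.3. A connection has different effective bandwidths on links of different capacities, and we no longer summarize it by one number. Instead we show that, up to a small loss, the dependence on capacity has few possible shapes. Connections of the same shape are rounded together by the following theorem.

**Theorem 4.1 (Dinitz, Garg and Goemans [5])** *Let $F$ be a fractional single-source flow meeting demands $u_j$. In polynomial time one can route each demand on one path in the support of $F$, so that each link $e$ carries at most $F(e)+\max_ju_j$.*

Round the capacities down to powers of two, losing a factor of $2$. Divide all rates by a guess $\lambda$. Put $w=\max\{2,\lceil\sqrt{\ln m}\rceil\}$. For each capacity value $b$, and each link with $c_e\ge b$, define
$$Y_{jb}=X_j\mathbf 1_{X_j\le b},\qquad z_{jb}=\frac{\mathrm E[X_j-Y_{jb}]}b,\qquad\Lambda_{jb}(e)=\ln\mathrm E\big[\exp(wY_{jb}/c_e)\big].$$

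**Lower bounding the optimal solution.** Two levels suffice here, which we call *low* and *high*.

**Lemma 4.2** *Suppose $\mathrm E[\operatorname{cong}(P)]\le\frac12$, and let $b_j$ be the least capacity on $P_j$. The connections can be labelled low or high so that*
$$\sum_jz_{jb_j}\le1,\qquad\sum_{j\text{ low}}\frac{\mathrm E[X_j]}{b_j}\le\exp(3w), \tag{3}$$
*and, for every link $e$,*
$$\sum_{j\text{ low}:\,e\in P_j}\mathrm E[Y_{jb_j}]\le c_e,\qquad\sum_{j\text{ high}:\,e\in P_j}\Lambda_{jb_j}(e)\le3w. \tag{4}$$

*Proof.* The first inequality of (3) is Lemma 2.4 with $W_j=X_j/b_j$. The mean load of each link is at most $c_e/2$, which gives the first inequality of (4).

Call $j$ *tight* on $e\in P_j$ if $c_e\le wb_j$. If $j$ is not tight, then $wY_{jb_j}/c_e\le1$, and Lemma 2.3(c) gives $\Lambda_{jb_j}(e)\le2w\mathrm E[X_j]/c_e$. These terms sum to at most $w$ on each link.

Start with all connections high. While there is a link on which the tight high connections have total $\Lambda$ above $2w$, relabel those connections low and call them a *group*. When this process stops, (4) holds.

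By Lemma 2.3(b) with $a=\exp(w)$, each group by itself exceeds the capacity of its link with probability more than $\frac12\exp(-2w)$. The groups are disjoint, and $\Pr[\operatorname{cong}(P)>1]\le\frac12$. By Fact 2.2 there are at most $2\exp(2w)$ groups. Tightness gives $\sum\mathrm E[X_j]/b_j\le w/2$ within each group. The total is at most $w\exp(2w)\le\exp(3w)$. ∎

**The linear program.** An *option* for connection $j$ is a capacity value $b$ together with a label. Each option has a nonnegative weight, and the weights for $j$ sum to $1$. Each option also has an $s$–$t_j$ flow, of value equal to its weight, on the links of capacity at least $b$. We impose (3) with each term multiplied by the option's weight, and (4) with each term multiplied by the option's flow on $e$.

By Lemma 4.2, this program is feasible once $\lambda\ge2\,\mathrm{OPT}$. Doubling $\lambda$ from $\max_j\mathrm E[X_j]/\max_ec_e$, we find a feasible solution with $\lambda\le4\,\mathrm{OPT}$ in polynomially many steps.

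Next we fix one option for each $j$. Choose a label of total weight at least $\frac12$, and let $b_j$ be a weighted median of $b$ among the options with that label. Those with $b\le b_j$ have weight at least $\frac14$, and so do those with $b\ge b_j$. Let $f_j$ be the sum of the flows of the latter options, scaled to value $1$ and with cycles removed.

The coefficients in (3) are nonincreasing in $b$, and those in (4) are nondecreasing. So each constraint loses a factor of at most $4$. Dropping the subscript $b_j$, we have
$$\sum_jz_j\le4,\qquad\sum_{j\text{ low}}\frac{\mathrm E[Y_j]}{b_j}\le4\exp(3w), \tag{5}$$
$$\sum_{j\text{ low}}\mathrm E[Y_j]f_j(e)\le4c_e,\qquad\sum_{j\text{ high}}\Lambda_j(e)f_j(e)\le12w. \tag{6}$$

**Upper bounding the solution obtained.** Every connection $j$ will be routed on links of capacity at least $b_j$. By (5), the parts $X_j-Y_j$ then add at most $4$ to the expected congestion. A connection with $Y_j\equiv0$ takes any such path. It remains to route the other connections, using the rates $Y_j$.

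**Lemma 4.3** *The low connections can be routed with expected congestion $O(w)$.*

*Proof.* Treat each value $b$ separately. Give each low connection with $b_j=b$ the demand $d_j=\mathrm E[Y_j]/b$, and let $F_b(e)=\sum d_jf_j(e)$ over these connections. Replace $e$ by $\lceil F_b(e)\rceil$ unit links and apply Lemma 3.1.

Let $M$ be the maximum of $Y(B)/b$ over all values $b$ and their bundles $B$. By (6), and because the values $b$ are powers of two, the load of $e$ is at most
$$M\sum_{b\le c_e}3b\,(F_b(e)+1)\le18Mc_e .$$
A bundle of demand $d(B)<2$ satisfies, by Lemma 2.3(c),
$$\mathrm E[\exp(Y(B)/b)]-1\le\exp(2d(B))-1\le27d(B).$$
Summing over bundles and using (5) gives $\mathrm E[\exp M]\le1+108\exp(3w)$. Hence $\mathrm E[M]\le3w+5$. ∎

For the high connections, fix an integer $R\ge2$ and let $r=\lfloor\log_Rw\rfloor$. Put $V_j=Y_j/b_j\in[0,1]$ and $u_j=\mathrm E[V_j]$. Define $g_j(0)=0$ and, for $\theta>0$,
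$$g_j(\theta)=\ln\frac{\mathrm E[\exp(\theta V_j)]-1}{\theta u_j}=\ln\int_0^1\exp(\theta t)\,\frac{\Pr[V_j>t]}{u_j}\,dt .$$
The last expression is the logarithmic moment generating function of a probability distribution on $[0,1]$. So $g_j$ is convex and nondecreasing, and $0\le g_j(\theta)\le\theta$.

For $i=0,\dots,r$, round $g_j(R^i)$ down to the nearest member of $\{0,1,R,\dots,R^r\}$. Let $\gamma_j(\theta)$ equal this rounded value for $R^i\le\theta<R^{i+1}$, and let $\gamma_j(\theta)=0$ for $\theta<1$. We call $\gamma_j$ the *shape* of $j$. Shapes are nondecreasing, so there are at most $\binom{2r+2}{r+1}\le4^{r+1}$ of them.

For a link with $c_e\ge b_j$, put $\theta=wb_j/c_e\le w$ and
$$A_j(e)=\ln\big(1+\theta u_j\exp(\gamma_j(\theta))\big).$$
Although we rounded an exponent by a factor of $R$, convexity lets us pay for this with a factor of $R^2$ in capacity.

**Lemma 4.4** $\ \ln\mathrm E\big[\exp\big(wY_j/(R^2c_e)\big)\big]\le A_j(e)\le\Lambda_j(e)\le wb_j/c_e$.

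*Proof.* We have $\Lambda_j(e)=\ln(1+\theta u_j\exp(g_j(\theta)))$. The last two inequalities follow from $\gamma_j\le g_j$ and $Y_j\le b_j$.

For the first, we claim that $g_j(\theta/R^2)\le\gamma_j(\theta)+1$. This is immediate if $\theta<1$. If $R^i\le\theta<R^{i+1}$, then monotonicity, convexity and the rounding give
$$g_j(\theta/R^2)\le g_j(R^{i-1})\le g_j(R^i)/R\le\gamma_j(\theta)+1 .$$
Since $R^2>\exp(1)$, it follows that $(\theta/R^2)u_j\exp(g_j(\theta/R^2))\le\theta u_j\exp(\gamma_j(\theta))$. Adding $1$ and taking logarithms completes the proof. ∎

**Lemma 4.5** *The high connections can be routed with expected congestion $O(R^24^rw)$.*

*Proof.* Divide $(0,1]$ into the intervals $(2^{-i-1},2^{-i}]$ for $0\le i<3w$, and the final interval $(0,2^{-3w}]$. Put two connections in the same *class* if they have the same $b_j$, the same shape, and values $u_j$ in the same interval. For each $b$ there are at most $\tau=(3w+1)4^{r+1}$ classes.

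Fix a class and a link with $c_e\ge b$. Then $A_j(e)=\ln(1+\kappa u_j)$, where $\kappa\le w\exp(w)$ is common to the class. The ratio $A_j(e)/u_j$ varies by a factor of at most $2$ within the class. On a dyadic interval, this holds because $\ln(1+\kappa u)$ increases and $\ln(1+\kappa u)/u$ decreases. On the final interval, $\kappa u_j\le1$, so the ratio lies in $[\kappa\ln2,\kappa]$.

Apply Theorem 4.1 to each class, with demands $u_j$ and flow $\sum u_jf_j$. By the bound on the ratios and Lemma 4.4, each class satisfies
$$\sum_{j:\,e\in P_j}A_j(e)\le2\sum_jA_j(e)f_j(e)+2\max_jA_j(e)\le2\sum_j\Lambda_j(e)f_j(e)+\frac{2wb}{c_e}.$$
Sum over all classes with $b\le c_e$. By (6), the total is at most $(24+4\tau)w$.

Let $S_e$ be the load of the high connections on $e$, divided by $c_e$. Lemma 4.4 and independence give $\mathrm E[\exp(wS_e/R^2)]\le\exp((24+4\tau)w)$. Summing over the links and applying Jensen's inequality,
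$$\mathrm E[\max_eS_e]\le\frac{R^2}w\big(\ln m+(24+4\tau)w\big)\le R^2(w+24+4\tau).\qquad∎$$

*Proof of Theorem 1.3.* Take $R=2^{\lceil\sqrt{\log_2w}\rceil}$. Then $r\le\sqrt{\log_2w}$, so $R^24^r=2^{O(\sqrt{\log w})}$. Add the bounds of Lemmas 4.3 and 4.5 to the contribution of the parts $X_j-Y_j$, and undo the scaling by $\lambda\le4\,\mathrm{OPT}$.

Finite precision suffices. In the linear program, round each $\Lambda$ down and $\exp(3w)$ up, by factors of at most $2$; this changes only constants. To compute shapes, use nonnegative, nondecreasing lower estimates of the values $g_j(R^i)$, with additive error at most $1$. The inequalities $\gamma_j\le g_j$ and $g_j(R^i)/R\le\gamma_j(R^i)+1$ still hold. ∎

## 5 Hardness with Two Capacities

We use the standard hardness of label cover. An instance is a bipartite graph with a map $\pi_{xy}:\mathbb Z_D\to\mathbb Z_D$ on each edge $(x,y)$. A labelling $\phi$ *satisfies* the edge if $\pi_{xy}(\phi(x))=\phi(y)$.

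**Theorem 5.1 ([1, 21])** *For every $\delta>0$ there is a constant $D$ such that it is NP-hard to distinguish YES instances, where some labelling satisfies all edges, from NO instances, where every labelling satisfies less than a $\delta$ fraction.*

Fix an integer $K\ge2$ and take $\delta=1/(8K^2)$.

**A scheduling instance.** We build a forest of depth $D$, with one tree $T(x,a)$ for each vertex $x$ and each $a\in\mathbb Z_D$. Initially each tree is a single root. A *frame* for $x$ at depth $i$ is a tuple $\sigma=(\sigma_a)_{a\in\mathbb Z_D}$, where $\sigma_a$ is a node of depth $i$ in $T(x,a)$.

At stage $i=1,\dots,D$, first give every node of depth $i-1$ an *idle* child. Then create one job for each edge $(x,y)$, each set $Q\subseteq\mathbb Z_D$, and each pair of frames $\sigma$ for $x$ and $\sigma'$ for $y$ at depth $i-1$. The *positions* of this job are the following new nodes:

- a child of $\sigma_{a+i}$ for each $a$ with $\pi_{xy}(a)\in Q$;
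- a child of $\sigma'_{a+i}$ for each $a\notin Q$.

This use of complementary sets goes back to [18]. Every job has at least one position. Since $D$ is constant, the construction has polynomial size.

A *schedule* selects one position for each job. Its *height* is the largest number of selected nodes on a root-to-leaf path.

**Lemma 5.2** *A YES instance has a schedule of height $1$. In a NO instance, every schedule has height more than $K$.*

*Proof.* Suppose $\phi$ satisfies all edges. A job selects its position of the first kind with $a=\phi(x)$ if $\phi(y)\in Q$. Otherwise it selects its position of the second kind with $a=\phi(y)$. A tree $T(v,c)$ then has selected nodes only at the depth $i\equiv c-\phi(v)\pmod D$. So the height is $1$.

Conversely, take a schedule of height at most $K$. Walk down each tree, moving to a selected child if there is one and to the idle child otherwise. These walks give a frame for every vertex at every depth. Let $I_i(x)$ be the set of labels $a$ such that the walk in $T(x,a+i)$ visits a selected node at depth $i$. Then $\sum_i|I_i(x)|\le KD$.

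Fix an edge $(x,y)$ and a stage $i$. Consider the job defined by our frames at depth $i-1$ and by $Q=I_i(y)$. It cannot select a position of the second kind, since that would put a label $a\notin Q$ into $I_i(y)$. Hence some $a\in I_i(x)$ has $\pi_{xy}(a)\in I_i(y)$.

For each edge, at least half of the stages have $|I_i(x)|+|I_i(y)|\le4K$, and thus $|I_i(x)|\,|I_i(y)|\le4K^2$. Choose $i$ uniformly at random, and label each non-isolated vertex $v$ independently and uniformly from $I_i(v)$. Each edge is satisfied with probability at least $1/(8K^2)$. So the instance is not a NO instance. ∎

**The network.** Let $n_0$ be the number of jobs, and set
$$\rho=2KDn_0,\qquad q_i=\rho^{-i},\qquad N=2\rho^{D(K+2)},\qquad C=Nn_0\rho^{-D}.$$
Create hubs $h_1,\dots,h_D$. Join $s$ to $h_i$ by $\rho^{D-i}$ parallel links of capacity $C$, so that the total capacity into $h_i$ is $Nn_0q_i$. All other links have capacity $1$.

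Make $N$ copies of the scheduling instance. In each copy, replace every tree by a directed path that follows a depth-first traversal. This path has a vertex $v^-$ for entering node $v$ and a vertex $v^+$ for leaving it.

Each job of stage $i$ in each copy becomes a connection of type $(q_i,1)$ with its own terminal. For every position $v$ of the job, add a link from $h_i$ to $v^-$ and a link from $v^+$ to that terminal. The network is acyclic and has polynomial size.

*Proof of Theorem 1.4.* In a YES instance, use a schedule of height $1$ in every copy. Route each stage-$i$ connection through $h_i$ and along the segment from $v^-$ to $v^+$ of its selected position. Each unit link carries at most one connection.

Spread the connections evenly over the links into their hubs. Each link into $h_i$ then carries at most $C/q_i$ of them. Its load divided by $C$ has mean at most $1$ and variance at most $1/C$. There are at most $\rho^D\le C$ hub links. The expected largest deviation from the mean is at most the square root of the sum of the variances, which is at most $1$. So $\mathrm{OPT}\le2$.

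In a NO instance, we show that every routing has expected congestion more than $K/2$. We may assume it is at most $K$. Then the mean traffic into $h_k$ is at most $KNn_0q_k$. A connection of stage $i<k$ has mean at least $\rho q_k$, so at most $KNn_0/\rho=N/(2D)$ such connections use $h_k$. Hence in at least $N/2$ copies, every connection uses a hub whose index is at most its own stage.

Consider a stage-$i$ connection in such a copy. It leaves a traversal path at $v^+$, for one of its positions $v$. It entered that path at a vertex belonging to a node of depth at most $i$. All vertices strictly between $v^-$ and $v^+$ belong to deeper nodes. So the connection traverses the entire segment from $v^-$ to $v^+$.

These positions form a schedule. By Lemma 5.2, there is a leaf $v$ such that the unit link $v^-\to v^+$ carries at least $K$ connections. A fixed $K$ of them are all active with probability at least $\rho^{-DK}$. These events are independent across copies, and $N/2\ge\rho^{DK}$. So the congestion is at least $K$ with probability at least $1-\exp(-1)>\frac12$.

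It is therefore NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}>K/2$, for every constant $K$. ∎

## 6 Extensions and Open Problems

Theorems 1.1–1.3 hold for a common sink, by reversing all links. They hold when every connection may start at any member of a given set of servers, by merging the servers. They also hold in undirected networks with an extra factor of $2$, by replacing each edge with two opposite links.

Three questions remain open. For arbitrary capacities, the true ratio lies between superconstant and $(\log m)^{1/2+o(1)}$. Our hardness proof uses directed links, so a constant factor may be possible in undirected networks with arbitrary capacities. Finally, Theorem 1.2 bounds the probability of an overflow anywhere in the network. Its routing satisfies the link-based and connection-based constraints of [15], but we have not compared it with the optimum under those weaker constraints.
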